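# Stealth trading with price discovery from regulatory silence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Kyle-type model of Qiao and Xia (2026), an insider's trading drives the hazard rate of a public prosecution, and the price becomes constant in the stealth limit. We ask what happens when the market maker also learns from the fact that nobody has been prosecuted. The hazard rate is a power $\eta$ of the trading intensity. The penalty consists of disgorgement, a fixed fine, and a multiple of the $L^\eta$ norm of past trading. We obtain three results. (i) For $\eta\ge2$, the stealth limit has a unique equilibrium price for every integrable prior, horizon and penalty level. If the penalty exceeds disgorgement, this price is constant exactly when the prior is symmetric. (ii) For $\eta=2$, a bounded asset value, and a penalty of disgorgement plus a positive fixed fine, exact equilibria exist on any horizon in all sufficiently large markets, and all equilibria converge to that price. (iii) For $\eta=1$, a limiting equilibrium exists if and only if one moment identity holds. The identity fails in simple markets where pricing from order flow alone gives infinitely many equilibria.

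## 1 Introduction

Kyle (1985) explained how private information reaches prices through the orders of an insider who hides among noise traders, and Back (1992) developed the theory in continuous time. Later work lets trading end at a random announcement (Back and Baruch 2004, Caldentey and Stacchetti 2010, Çetin 2018) or at default (Campi and Çetin 2007). In those models the insider does not control the deadline.

A second line of research adds legal risk (DeMarzo, Fishman, and Hagerty 1998, Carré, Collin-Dufresne, and Gabriel 2022, Kacperczyk and Pagnotta 2024). Çetin (2025) solves a continuous-time model with quadratic penalties assessed at the terminal date. Ma, Xia, and Zhang (2025) show in one period that legal risk leads to stealth trading: as the population of noise traders grows, the insider's orders become statistically invisible and the price tends to the prior mean.

Qiao and Xia (2026) make this risk dynamic. Prosecution arrives at a rate determined by the insider's trading, ends that trading, and publishes the asset value. Their market maker conditions on order flow alone, so their limiting price is again the prior mean.

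However, a prosecution is public, and its hazard rate depends on what the insider knows. Each day without one is therefore evidence against the values that would have induced heavy trading. Unlike the evidence in the order flow, it need not weaken as the market grows. This raises the question of the present paper: *can an insider who is invisible in the order flow still move the price by not being caught?*

That non-events carry information is a familiar idea; see Easley and O'Hara (1992), Marin and Olivier (2008), Giglio and Shue (2014), and Gao et al. (2022). Here the insider chooses the hazard rate of the event in response to the price, and the price responds to that hazard rate. To our knowledge, this feedback has not been studied in a Kyle–Back model. We make three contributions.

First, we solve the limiting game, which is now a fixed-point problem for a price path. For a hazard exponent $\eta\ge2$ and the penalties of Section 2, the price is the fixed point of a contraction with constant below $0.9$, whatever the integrable prior, the horizon and the penalty levels. If the penalty exceeds disgorgement, the price moves unless the prior is symmetric.

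Second, we treat finite markets. Qiao and Xia (2026) give necessary conditions for their equilibria. Qiao and Zhang (2025), whose weak formulation we use, prove well-posedness for finitely many asset values and short horizons, without a prosecution time. For a quadratic hazard rate, a bounded value, and disgorgement plus a positive fixed fine, we construct exact equilibria on any horizon in all large markets. We also prove that every equilibrium is close to the limiting one.

The argument for finite markets uses decoupling fields (Ma, Protter, and Yong 1994), and the idea of evaluating the limiting field along a finite game (Cardaliaguet et al. 2019). Ahuja, Ren, and Yang (2017) study a related small-noise expansion for monotone mean field games. Our contraction estimate takes the place of monotonicity.

Third, we show that silence can destroy equilibrium. For a linear hazard rate, Qiao and Xia (2026, Prop. 4.3) find infinitely many limiting equilibria. With their penalty and an asymmetric two-point prior, there is none once the market maker learns from silence. For such priors, as $\eta\downarrow1$, the whole price movement concentrates at the announcement date.

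Section 2 sets up the game, and Section 3 states the equilibrium results. Section 4 describes the price path, and Section 5 concludes. Proofs are in Appendices A, B, and C.

## 2 Problem formulation

The asset value $V$ has a nondegenerate law $\mu$ with support $\mathcal V$ and finite mean $m$. It is announced at time $T$. The cumulative order of $N$ noise traders is $\sigma\sqrt N$ times a Brownian motion, with $\sigma>0$ constant. The insider knows $V=v$ and trades at rate $N^\beta\theta_t$, where $\beta\in[0,1/2)$ measures how strongly the crowd obscures detection. Put
$$\epsilon=N^{\beta-1/2}/\sigma .$$
We write $\|\cdot\|_r$ for the norm of $L^r[0,T]$, and $\langle\cdot,\cdot\rangle$ for the corresponding pairing.

### 2.1 Dynamic legal risk

Fix $\eta\ge1$ and $F,b\ge0$. Prosecution occurs at the first time $\tau$ at which
$$\Lambda_t=\frac1\eta\int_0^t|\theta_r|^\eta\,dr$$
exceeds an independent unit exponential variable. At $\tau$ the value becomes public and trading stops. Let $P$ be the price before $\tau$. In units of $N^\beta$, a prosecuted insider forfeits his gains $G_\tau=\int_0^\tau\theta_t(v-P_t)\,dt$ and also pays
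$$F+b\|\theta\|_{L^\eta[0,\tau]}=\phi(\Lambda_\tau),\qquad \phi(l):=F+b(\eta l)^{1/\eta}.$$

In the notation of Qiao and Xia (2026), this is the regime $\alpha=1$, $p=\eta$, with stealth index $\gamma=\beta$. The prosecution probability stays of order one as $N\to\infty$. The fixed fine belongs to their penalty class when $\beta=0$. For $\beta>0$ we index it to the scale of the insider's trades.

We use their objective (2.2.1), in which $G_\tau$ is forfeited whatever its sign. For nonnegative running gains, this equals their working form (2.2.3) with a unit civil multiplier.

### 2.2 Profit maximization and equilibrium

In statements about finite $N$, we assume that $V$ is bounded, and $I$ denotes the convex hull of $\mathcal V$. Let $B$ be a Brownian motion under a reference measure $\mathbb P$, with augmented filtration $(\mathcal F_t)$. The total order flow is $Q=\sigma\sqrt N B$.

A progressive process $\theta$ is *admissible* if $\int_0^T(\theta^2+|\theta|^\eta)\,dt<\infty$ a.s. and the stochastic exponential $X=\mathcal E(\epsilon\int\theta\,dB)$ is a martingale. Under $X_T\,d\mathbb P$, the flow $Q$ is the sum of the noise orders and $N^\beta\int\theta\,dt$. Set
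$$\Gamma_t=X_te^{-\Lambda_t},\qquad \Xi(\theta,u)=e^{-\Lambda_T}\langle\theta,u\rangle+\int_{\Lambda_T}^\infty\phi(l)e^{-l}\,dl .$$
A superscript $v$ refers to the strategy $\theta^v$ of type $v$. Such families are taken jointly measurable.

**Proposition 2.1.** *Up to an additive constant, the insider's scaled expected profit is*
$$J_\epsilon(P;\theta,v)=\mathbb E[X_T\,\Xi(\theta,v-P)].$$
*The conditional expectation of $V$ given $Q_{[0,t]}$ and $\{\tau>t\}$ is*
$$P_t^\theta=\frac{\int v\,\Gamma_t^v\,\mu(dv)}{\int\Gamma_t^v\,\mu(dv)}.\tag{2.1}$$

Pricing from order flow alone has $X^v$ in place of $\Gamma^v$. As $\epsilon\to0$, the factor $X^v$ tends to one, but the survival factor $e^{-\Lambda^v}$ remains.

**Definition 2.2.** For $\delta\ge0$, a *$\delta$-equilibrium* consists of admissible strategies $(\theta^v)_{v\in\mathcal V}$ and a progressive $I$-valued price $P$ such that:

(i) $J_\epsilon(P;\theta^v,v)\ge J_\epsilon(P;\theta',v)-\delta$ for all $v\in\mathcal V$ and all admissible $\theta'$;

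(ii) $\mathbb E|P_t-P_t^\theta|\le\delta$ for all $t$.

An *equilibrium* is a $0$-equilibrium.

### 2.3 Limiting equilibrium

**Definition 2.3.** A *limiting equilibrium* consists of deterministic $\theta^v\in L^\eta[0,T]$ and $P\in C[0,T]$ such that each $\theta^v$ maximizes $\Xi(\cdot,v-P)$, and
$$\int(v-P_t)e^{-\Lambda_t^v}\mu(dv)=0,\qquad t\in[0,T].\tag{2.2}$$

Continuity of $P$ is no restriction, since (2.2) implies it. For $\eta>1$, let $q=\eta/(\eta-1)$.

**Proposition 2.4.** *Let $\eta>1$ and $u\in L^q$ with $D=\|u\|_q>0$. Let $s=s(D)\in(0,1]$ solve*
$$D(1-s)=bs+Fs^{1/q}.\tag{2.3}$$
*The unique maximizer of $\Xi(\cdot,u)$ and its cumulative hazard are*
$$\theta[u]=s^{1/\eta}\operatorname{sgn}(u)\Big(\frac{|u|}D\Big)^{q-1},\qquad \Lambda_t[u]=\frac{s}{\eta D^q}\int_0^t|u_r|^q\,dr.\tag{2.4}$$
*Every maximizing sequence converges to $\theta[u]$ in $L^\eta$. Moreover,*
$$0\le Ds'(D)/s(D)\le q(1-s(D)).\tag{2.5}$$
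*If $F+b>0$, then $s$ is strictly increasing and $s(0+)=0$. Otherwise $s\equiv1$.*

We put $\theta[0]=0$ and $\Lambda[0]=0$. Because all past gains are at stake, the insider never accepts a cumulative hazard above $1/\eta$, however large the mispricing.

## 3 Equilibrium characterization

**Theorem 3.1.** *Let $\mathbb E|V|<\infty$, $T>0$ and $F,b\ge0$.*

*(i) For every $\eta>1$, a limiting equilibrium exists.*

*(ii) For $\eta\ge2$, its price $P^\star$ is unique. It is the fixed point of*
$$\Psi(P)_t=m-\int(v-P_t)\big(1-e^{-\Lambda_t[v-P]}\big)\mu(dv),\tag{3.1}$$
*which is a contraction of $L^q[0,T]$ with constant at most*
$$1-e^{-1/\eta}+\frac1{2(\eta-1)}<0.9 .$$

We write $\theta^{\star v}=\theta[v-P^\star]$. The equation $P=\Psi(P)$ says that the full price process, equal to $P_t$ before $\tau$ and to $V$ afterwards, has mean $m$. The movement of the price during silence offsets the jump expected at a prosecution.

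The next theorem connects this limit to finite markets in both directions.

**Theorem 3.2.** *Let $V$ be bounded, $\eta\ge2$ and $F,b\ge0$.*

*(i) For large $N$, the pair $(\theta^\star,P^\star)$ is a $C\epsilon$-equilibrium, with $C$ independent of $N$.*

*(ii) Let $P^N$ be the prices of $\delta_N$-equilibria, with $\delta_N\to0$. If $\mathbb E\|P^N-\bar P\|_q\to0$ for a deterministic $\bar P$, then $\bar P=P^\star$ a.e.*

For a quadratic hazard rate and a fixed fine, we obtain exact equilibria and remove the hypothesis that the limit is deterministic.

**Theorem 3.3.** *Let $V$ be bounded, $\eta=2$, $b=0$, $F>0$ and $T>0$. There are $\epsilon_0,C>0$, depending only on $(\mu,F,T)$, such that the following hold whenever $\epsilon\le\epsilon_0$.*

*(i) There is an equilibrium with bounded strategies, in which each type has a unique best response, and*
$$\mathbb E\Big[\sup_t|P_t-P_t^\star|^2+\int_0^T\sup_v|\theta_t^v-\theta_t^{\star v}|^2\,dt\Big]\le C\epsilon^2 .$$

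*(ii) Every $\delta$-equilibrium, and in particular every equilibrium, satisfies*
$$\sup_t\mathbb E|P_t-P_t^\star|\le C\sqrt{\epsilon+\delta}.$$

The equilibrium in (i) solves the following forward-backward system, in which $\ell=\log\Gamma$, $g=F+G$, and all unknowns are functions of $v$:
$$\begin{aligned}
&d\ell=-\tfrac{1+\epsilon^2}2\theta^2dt+\epsilon\theta\,dB, &&\ell_0=0,\\
&dg=\theta u\,dt, &&g_0=F,\\
&dY=\big(\tfrac12\theta^2-\epsilon\theta a-\tfrac12a^2\big)dt+a\,dB, &&Y_T=\log g_T,\\
&dM=-\zeta(\epsilon\theta+a)\,dt+\zeta\,dB, &&M_T=1/g_T.
\end{aligned}\tag{3.2}$$
Here
$$\theta=uM+\epsilon a,\qquad u=v-\mathsf P(\ell),\qquad \mathsf P(\ell)=\frac{\int ve^{\ell}\,d\mu}{\int e^\ell\,d\mu}.$$
The insider's objective is not concave, so global optimality requires a separate argument, given in Appendix B.

**Remark 3.4.** The estimates are stated under the reference measure. By Lemma B.2, the market expectation of $|P_t-P^\star_t|\mathbf 1_{\{\tau>t\}}$ exceeds $\mathbb E|P_t-P_t^\star|$ by at most $C\epsilon$.

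## 4 Regulatory silence and price dynamics

We first determine when the constant price survives.

**Proposition 4.1.** *Let $\eta>1$. The constant $m$ is a limiting equilibrium price if and only if $F=b=0$ or $\mu$ is symmetric about $m$.*

Under disgorgement alone, every type $v\neq m$ accepts the same cumulative hazard $1/\eta$, so silence is uninformative. Any additional penalty deters small secrets more than large ones, and survival then distinguishes between them. In particular, for $\eta\ge2$, $F+b>0$ and bounded asymmetric $V$, Theorem 3.2 excludes every sequence of equilibria whose prices tend to $m$.

Call a market *binary* if $V=1$ with probability $\pi\in(0,1/2)$ and $V=0$ otherwise. A rumored takeover is an example. Write $\operatorname{logit}P=\log(P/(1-P))$.

**Proposition 4.2.** *(i) Let $V$ be bounded, $\eta=2$ and $b=0$. As $F\to\infty$, uniformly in $t$,*
$$P_t^\star=m-\frac{t}{2F^2}\,\mathbb E[(V-m)^3]+O(F^{-4}).$$

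*(ii) In a binary market with $\eta>1$ and $F+b>0$, every limiting equilibrium price is strictly decreasing, and $\operatorname{logit}P$ is strictly concave. The buyer's trading intensity strictly increases, and the seller's strictly decreases.*

In the binary market, the price thus moves away from the value known to the buyer for as long as he escapes prosecution. This encourages him to buy faster, which makes further silence still more informative.

With a linear hazard rate, this feedback can leave no equilibrium. For $D>0$ put
$$s_1(D)=\frac{(D-F)^+}{D+b},\qquad s_1(0)=0 .$$

**Proposition 4.3.** *Let $\eta=1$. A limiting equilibrium exists if and only if*
$$\mathbb E\big[(V-m)e^{-s_1(|V-m|)}\big]=0,\tag{4.1}$$
*and its price is then $m$. In a binary market with $F+b>0$ and $F<1-\pi$, there is none.*

The case $F=0<b$ is the case $p=\kappa=C_1=c=1$ of Qiao and Xia (2026, Prop. 4.3), where every timing of the optimal total order gives an equilibrium. Once silence is priced, each type will trade only at the best price of the entire horizon. The price then has no time at which to move.

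The last result shows what becomes of the equilibrium as the hazard rate approaches linearity.

**Proposition 4.4.** *In a binary market with $F+b>0$ and $F<\pi$, choose any limiting equilibrium price $P^\eta$ for each $\eta>1$. As $\eta\downarrow1$, we have $P_t^\eta\to\pi$ for every $t<T$, whereas*
$$\operatorname{logit}P_T^\eta\to\operatorname{logit}\pi-\big(s_1(1-\pi)-s_1(\pi)\big)<\operatorname{logit}\pi .$$

For $\pi=1/4$, $F=0$ and $b=1/2$, the price stays near $0.25$ and falls to about $0.203$ just before the announcement. Neither a prosecution nor informative order flow accompanies the fall.

## 5 Conclusions

Stealth removes information from the order flow, but the risk that induces stealth is itself informative. In the model studied here, whether it moves the price depends on the symmetry of the prior and on whether penalties exceed disgorgement. For a quadratic hazard rate with a fixed fine and bounded values, this movement occurs in every equilibrium of a large market with an asymmetric prior.

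We have not proved uniqueness of the limiting price for $1<\eta<2$, or uniqueness of equilibrium at finite $N$. Exact finite-market existence outside the setting of Theorem 3.3 also remains open.

## Appendix A. Proofs in Section 2

**Proof of Proposition 2.1.** Given $v$ and the path of $B$, survival to time $t$ has probability $e^{-\Lambda_t}$. The insider's conditional expected profit is therefore
$$e^{-\Lambda_T}G_T-\int_0^{\Lambda_T}\phi(l)e^{-l}dl .$$
Adding the constant $\int_0^\infty\phi(l)e^{-l}dl$ gives $\Xi$.

For bounded $\mathcal F_t$-measurable $\xi$, the market expectation of $\xi(V-P_t)\mathbf 1_{\{\tau>t\}}$ is $\mathbb E[\xi\int(v-P_t)\Gamma_t^v\mu(dv)]$. It vanishes for all $\xi$ exactly when $P_t$ is given by (2.1). ∎

**Proof of Proposition 2.4.** Let $x=\|\theta\|_\eta$. Hölder's inequality gives
$$\Xi(\theta,u)\le\Upsilon(x):=e^{-x^\eta/\eta}Dx+\int_{x^\eta/\eta}^\infty\phi(l)e^{-l}dl,$$
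with equality exactly when $\theta$ is a nonnegative multiple of $\operatorname{sgn}(u)|u|^{q-1}$. We have
$$\Upsilon'(x)=e^{-x^\eta/\eta}\big[D-(D+b)x^\eta-Fx^{\eta-1}\big].\tag{A.1}$$
The bracket decreases strictly from $D$ and vanishes when $x^\eta=s$. This proves (2.4).

Along a maximizing sequence, $\|\theta\|_\eta\to s^{1/\eta}$ and $\langle\theta,u\rangle\to Ds^{1/\eta}$. Uniform convexity of $L^\eta$ then gives convergence.

If $F=b=0$, then $s\equiv1$. Otherwise (2.3) defines an increasing bijection $s\mapsto D$ from $(0,1)$ onto $(0,\infty)$, with
$$\frac{d\log D}{d\log s}\ge\frac s{1-s}+\frac1q\ge\frac1{q(1-s)} .$$
This proves (2.5) and the remaining assertions. ∎

## Appendix B. Proofs in Section 3

We begin with two lemmas.

**Lemma B.1.** *For $\eta>1$, the map $H(u)=u\,(1-e^{-\Lambda[u]})$ is Lipschitz on $L^q[0,T]$ with constant $1-e^{-1/\eta}+1/(2(\eta-1))$.*

*Proof.* Since $\|H(u)\|_q\le\|u\|_q$, the map is continuous at zero. It suffices to bound its derivative at $u\ne0$ in a direction $h$.

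Let $w_t=D^{-q}\int_0^t|u|^q$. Then $dw$ is an atomless probability measure on $[0,T]$, under which $w_t$ is uniform on $[0,1]$. Put $f=h/u$ on $\{u\neq0\}$, so that $\|f\|_{L^q(dw)}\le\|h\|_q/D$. Differentiating (2.4) in the direction $h$ gives
$$\Lambda'_t=\frac s{\eta-1}\int_0^T\big(\mathbf 1_{\{r\le t\}}-\varrho w_t\big)f_r\,dw_r,\qquad \varrho=1-\frac{Ds'(D)}{qs}.$$
By (2.5), $\varrho\in[s,1]$. Split the kernel as
$$\varrho\big(\mathbf 1_{\{r\le t\}}-w_t\big)+(1-\varrho)\mathbf 1_{\{r\le t\}}.$$
We have
$$\int|\mathbf 1_{\{r\le t\}}-w_t|\,dw_r=2w_t(1-w_t)\le\tfrac12,\qquad \int|\mathbf 1_{\{r\le t\}}-w_t|\,dw_t=\tfrac{w_r^2+(1-w_r)^2}2\le\tfrac12 .$$
By Schur's test, the kernel has operator norm at most $1-\varrho/2\le1-s/2$ on $L^q(dw)$. Hence
$$\|u\Lambda'\|_q=D\|\Lambda'\|_{L^q(dw)}\le\frac{s(1-s/2)}{\eta-1}\|h\|_q\le\frac{\|h\|_q}{2(\eta-1)} .$$
The derivative of $H$ is $(1-e^{-\Lambda})h+e^{-\Lambda}u\Lambda'$, and $0\le\Lambda\le1/\eta$. The claim follows. ∎

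**Lemma B.2.** *Let $V$ be bounded, $\eta\ge2$ and $\epsilon^2\le3/(4\eta)$. Uniformly over $t$, $v\in\mathcal V$, admissible $\theta$ and $I$-valued $P$,*
$$\mathbb E|\Gamma_t-e^{-\Lambda_t}|+\big|J_\epsilon(P;\theta,v)-\mathbb E\,\Xi(\theta,v-P)\big|\le C\epsilon .$$
*Consequently, every $\delta$-equilibrium satisfies, for all admissible $\theta'$,*
$$\mathbb E\,\Xi(\theta^v,v-P)\ge\mathbb E\,\Xi(\theta',v-P)-C(\epsilon+\delta),\tag{B.1}$$
$$\mathbb E\Big|\int(v-P_t)e^{-\Lambda_t^v}\mu(dv)\Big|\le C(\epsilon+\delta).\tag{B.2}$$

*Proof.* Let $\lambda=|\theta|^\eta/\eta$ and $A=(X-1)^2e^{-3\Lambda/2}$. Use $\theta^2\le1+\eta\lambda$ and $X^2\le2+2(X-1)^2$. The drift of $A$ is
$$e^{-3\Lambda/2}\big[\epsilon^2\theta^2X^2-\tfrac32\lambda(X-1)^2\big]\le2\epsilon^2A+2\epsilon^2e^{-3\Lambda/2}(1+\eta\lambda).$$
The time integral of the last term is at most $2\epsilon^2(T+2\eta/3)$. Localization, Gronwall's inequality and Fatou's lemma give $\mathbb EA_t\le C\epsilon^2$.

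Since $|\Xi|\le Ce^{-3\Lambda_T/4}$, the first assertion and (B.1) follow. The integral in (B.2) equals
$$\int(v-P_t^\theta)(e^{-\Lambda_t^v}-\Gamma_t^v)\,d\mu+(P_t^\theta-P_t)\int e^{-\Lambda_t^v}d\mu,\tag{B.3}$$
which gives the last assertion. ∎

**Proof of Theorem 3.1.** By Proposition 2.4, limiting equilibrium prices are exactly the continuous solutions of
$$\int(v-P_t)e^{-\Lambda_t[v-P]}\mu(dv)=0 .$$
A type with $v-P\equiv0$ contributes zero whatever it does. The equation is equivalent to $P=\Psi(P)$, and also to
$$P_t=\Phi(P)_t:=\frac{\int ve^{-\Lambda_t[v-P]}d\mu}{\int e^{-\Lambda_t[v-P]}d\mu}.$$
Thus every $L^q$ solution has a continuous version. Since $\Psi(P)=m-\int H(v-P)\,d\mu$, Lemma B.1 proves (ii). The constant is decreasing in $\eta$ and equals $3/2-e^{-1/2}<0.9$ at $\eta=2$.

For (i), if $F=b=0$, then $P\equiv m$ is a solution. Otherwise, $\Phi$ maps the closed convex set
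$$\{P\in C[0,T]:|P-m|\le e\,\mathbb E|V-m|\}$$
into itself. It is continuous by dominated convergence and $s(0+)=0$. On this set, for $|t-r|\le h$,
$$|\Lambda_t[v-P]-\Lambda_r[v-P]|\le\sup_{D>0}s(D)\min\{1,C_vh/D^q\},$$
where $C_v$ does not depend on $P$. The right side is at most one and tends to zero with $h$. By dominated convergence, the image of $\Phi$ is equicontinuous. Schauder's theorem gives a fixed point. ∎

**Proof of Theorem 3.2.** (i) The strategy $\theta^{\star v}$ maximizes $\Xi(\cdot,v-P^\star)$ path by path, so Lemma B.2 gives $C\epsilon$-optimality. For $(\theta^\star,P^\star)$, the expression (B.3) vanishes and $\int e^{-\Lambda^v_t}d\mu\ge e^{-1/\eta}$. This gives the price bound.

(ii) We have $|\Xi(\theta,u)-\Xi(\theta,\bar u)|\le C\|u-\bar u\|_q$, uniformly in $\theta$. Fix $v$ with $\bar u=v-\bar P\ne0$. By (B.1) with $\theta'=\theta[\bar u]$, the nonnegative variable
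$$\Xi(\theta[\bar u],\bar u)-\Xi(\theta^{N,v},\bar u)$$
tends to zero in mean. Proposition 2.4 then gives $\Lambda_t^{N,v}\to\Lambda_t[\bar u]$ in probability.

Integrate (B.2) in time and pass to the limit by bounded convergence. A type with $\bar u=0$ contributes zero in the limit. We obtain $\bar P=\Psi(\bar P)$, so $\bar P=P^\star$ a.e. ∎

For the rest of this appendix, assume the setting of Theorem 3.3. Then
$$\Xi(\theta,u)=e^{-\|\theta\|_2^2/2}\big(F+\langle\theta,u\rangle\big).$$

A *state* is a pair $\mathbf x=(\ell,g)$ of bounded Borel functions on $I$ with $\inf g>0$. Its continuation game at time $t$ is the limiting game on $[t,T]$ with prior $\nu_\ell\propto e^\ell\mu$, in which type $v$ has fine $g(v)$. The constant in Lemma B.1 does not depend on the fine, so this game has a unique equilibrium price $P$.

Put $R(v)=\int_t^T(v-P_r)^2dr$. By (2.3) and (2.4), type $v$ trades at rate $\chi(g(v),R(v))(v-P_r)$, where
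$$\chi(g,R)=\frac2{g+\sqrt{g^2+4R}}$$
is the positive root of $1/\chi=g+\chi R$. Define functions of $v$, depending on $(t,\mathbf x)$, by
$$\mathsf M=\chi(g,R),\qquad \mathsf Y=-\log\mathsf M-\tfrac12\mathsf M^2R,\qquad \mathsf U=(\mathsf Y,\mathsf M),$$
$$u=v-\mathsf P(\ell),\qquad\bar\theta=u\mathsf M,\qquad \mathsf f=(-\tfrac12\bar\theta^2,\;u\bar\theta).$$

Let $\mathcal H=H^1(I)$, with norm $\|\cdot\|$. This Hilbert space embeds in $C(I)$, and multiplication is bounded on it. For $K>0$ put
$$\mathcal K=\{g\in\mathcal H:g\ge F/2,\ \|g-F\|\le K\}.$$

**Lemma B.3.** *(i) The map $\mathsf U$ is $C^3$ from $[0,T]\times\mathcal H\times\{g\in\mathcal H:g>0\}$ to $\mathcal H^2$. It and its derivatives up to order three are bounded on $[0,T]\times\mathcal H\times\mathcal K$. There, $\|u\bar\theta\|\le C_0(1+\|g-F\|)$, with $C_0$ independent of $K$.*

*(ii) On each set of states $\{|\ell|\le K,\ g\ge F\}$, the maps $\mathsf P$, $\mathsf M$ and $\mathsf f$ are bounded and Lipschitz for the $L^1(\mu)$ norms, uniformly in $t$.*

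*(iii) The equilibrium state of a continuation game solves $\dot{\mathbf x}=\mathsf f(t,\mathbf x)$, and $\mathsf M\equiv1/g_T$ along it. On the domain in (i),*
$$\partial_t\mathsf U+\nabla\mathsf U[\mathsf f]=(\tfrac12\bar\theta^2,0),\qquad\mathsf U(T,\mathbf x)=(\log g,1/g).\tag{B.4}$$

*Proof.* Rescale $[t,T]$ to $[0,1]$ and let $h=T-t$. The price is the fixed point in $L^2[0,1]$ of
$$P\mapsto\int\big[v-(v-P)(1-e^{-L^v})\big]\nu_\ell(dv),$$
where
$$L_r^v=\frac h2\,\chi\Big(g(v),h\int_0^1(v-P)^2\Big)^2\int_0^r(v-P)^2 .$$
The exponent $L^v$ is a smooth $C[0,1]$-valued function of $(P,h,g(v))$, including at $h=0$. The derivatives of $\nu_\ell$ in bounded directions are bounded in total variation, uniformly in $\ell$.

The fixed-point map is therefore smooth in $(P,h,\ell,g)$. Its derivatives of each order are bounded when $P$ is $I$-valued and $g\in\mathcal K$. Its derivative in $P$ has norm at most $0.9$, by Lemma B.1. The implicit function theorem shows that the fixed point is smooth with bounded derivatives. The same holds for the coefficients of the quadratic polynomial $R(v)$.

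Composition with a smooth function preserves these properties in $\mathcal H$, which proves the first part of (i). The last bound in (i) follows from
$$\chi\le g^{-1},\qquad|\partial_g\chi|\le g^{-2},\qquad|\partial_R\chi|\le g^{-3},\qquad|R'(v)|\le2T|I| .$$

On the set in (ii), $\nu_\ell$ is Lipschitz from $L^1(\mu)$ to total variation. For $I$-valued $P$, the integrand of the fixed-point map is bounded and Lipschitz in $g(v)$. The contraction property makes the fixed point Lipschitz in $(\ell,g)$, and (ii) follows.

For (iii), let $\mathbf x_r$ be the equilibrium state started at $(t,\mathbf x)$, and let $M=\mathsf M(t,\mathbf x)$. For every $r\geq t$,
$$1/M=g_r+M\int_r^Tu^2=g_T .$$
Hence the restriction of the equilibrium to $[r,T]$ is the equilibrium from $(r,\mathbf x_r)$, and $\mathsf M(r,\mathbf x_r)=M$. Differentiating this identity and $\mathsf Y(r,\mathbf x_r)=-\log M-\frac12M^2\int_r^Tu^2$ gives (B.4). ∎

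**Proof of Theorem 3.3(i).** We use Itô's formula in a separable Hilbert space. We also use that Lipschitz SDEs and BSDEs in such a space have unique square-integrable solutions, with the usual $L^2$ stability estimates (Da Prato and Zabczyk 2014, Hu and Peng 1991).

*Step 1: a change of unknowns.* Fix $K=2e^{C_0T}$. We seek a solution of (3.2) of the form
$$(Y,M)=\mathsf U(t,\mathbf x)+\epsilon\xi,\qquad(a,\zeta)=\epsilon\big(\nabla_\ell\mathsf U[\theta]+Z\big),$$
where $\xi=(\xi^Y,\xi^M)$ and $Z=(Z^Y,Z^M)$ take values in $\mathcal H^2$. Let
$$\mathcal D=\{(\ell,g,\xi,Z):g\in\mathcal K,\ \|\xi\|\le1,\ \|Z\|\le1\}.$$
The symbol $\mathcal O$ denotes deterministic functions of $(t,\ell,g,\xi,Z)$ that are bounded and Lipschitz on $\mathcal D$, uniformly in $t$ and small $\epsilon$.

The relation $\theta=uM+\epsilon a$ becomes
$$(1-\epsilon^2\nabla_\ell\mathsf Y)\theta=\bar\theta+\epsilon u\xi^M+\epsilon^2Z^Y .$$
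For small $\epsilon$, a Neumann series solves it and gives
$$\theta=\bar\theta+\epsilon u\xi^M+\epsilon^2\mathcal O .$$

The drift required of $(Y,M)$ in (3.2) is $(\frac12\bar\theta^2+\epsilon\bar\theta u\xi^M,0)+\epsilon^2\mathcal O$. By Itô's formula and (B.4), the drift of $\mathsf U(t,\mathbf x_t)$ is
$$(\tfrac12\bar\theta^2,0)+\epsilon\nabla\mathsf U\big[(-\bar\theta u\xi^M,\;u^2\xi^M)\big]+\epsilon^2\mathcal O .$$
Thus, while the unknowns stay in $\mathcal D$, system (3.2) is equivalent to
$$\begin{aligned}
d\mathbf x&=\big(\mathsf f(t,\mathbf x)+\epsilon\mathcal O\big)dt+\epsilon\mathcal O\,dB,&&\mathbf x_0=(0,F),\\
d\xi&=\big(\mathsf A(t,\mathbf x)\xi+\epsilon\mathcal O\big)dt+Z\,dB,&&\xi_T=0.
\end{aligned}\tag{B.5}$$
Here $\mathsf A$ is a linear operator that is bounded and Lipschitz in $\mathbf x$. The component $g$ has no Brownian term.

*Step 2: solving the truncated system.* Extend the coefficients of (B.5) by composing them with the metric projection onto the closed convex set $\mathcal D$. They become bounded and globally Lipschitz.

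Given $(\xi,Z)\in L^2(dt\otimes d\mathbb P)$, solve the forward equation. The resulting map into processes with norm $(\mathbb E\sup_t\|\mathbf x_t\|^2)^{1/2}$ is $C\epsilon$-Lipschitz. Given $\mathbf x$, solve the backward equation. This map is $C$-Lipschitz. Their composition is a contraction for small $\epsilon$.

The same argument applies from every initial time and state, and gives Lipschitz dependence on that state. By uniqueness, $\xi_t=\mathsf w(t,\mathbf x_t)$, where $\mathsf w$ is deterministic and $C$-Lipschitz in $\mathbf x$.

*Step 3: removing the truncation.* The process $\xi$ is bounded and satisfies
$$\|\xi_t\|\le C\,\mathbb E_t\int_t^T(\|\xi_r\|+\epsilon)\,dr,$$
where $\mathbb E_t$ is conditional expectation given $\mathcal F_t$. Hence $\|\xi\|\le C\epsilon$.

The integral $\int_t^{t+h}Z\,dB$ has conditional mean zero. It differs from $\mathsf w(t+h,\mathbf x_{t+h})-\mathsf w(t+h,\mathbf x_t)$ by an $\mathcal F_t$-measurable variable and a term of norm at most $Ch$. Therefore
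$$\mathbb E_t\int_t^{t+h}\|Z\|^2dr\le C\,\mathbb E_t\|\mathbf x_{t+h}-\mathbf x_t\|^2+Ch^2\le C(\epsilon^2h+h^2).$$
Dividing by $h$ and refining dyadic partitions gives $\|Z\|\le C\epsilon$ a.e.

Finally, $\dot g\ge-C\epsilon$ pointwise, and
$$\|\dot g\|\le C_0(1+\|g-F\|)+C\epsilon,$$
because the projection is nonexpansive and fixes the constant $F$. For small $\epsilon$, Gronwall's inequality gives $g_t\in\mathcal K$.

The projection is thus inactive. Evaluating at each $v$ gives a solution of (3.2) with $\theta$ bounded and $|a|+|\zeta|\le C\epsilon$. Since $\ell=\log\Gamma$, the price $P=\mathsf P(\ell)$ satisfies (2.1). Comparing the forward equation in (B.5) with $\dot{\mathbf x}=\mathsf f$ gives the stated $L^2$ estimate.

*Step 4: global optimality.* Fix $v$. By (3.2),
$$d(\ell+Y)=(\epsilon\theta+a)\,dB-\tfrac12(\epsilon\theta+a)^2dt .$$
So $d\mathbb P^*=e^{-Y_0}\Gamma_Tg_T\,d\mathbb P$ is a probability measure, and $J_\epsilon(P;\theta,v)=e^{Y_0}$. Under $\mathbb P^*$, the process $W=B-\int(\epsilon\theta+a)\,dt$ is a Brownian motion, and $dM=\zeta\,dW$.

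Let $\theta'=\theta+\Delta$ be admissible, and put $c_t=\int_0^t\Delta u\,dr$. The inequality $1+x\le e^x$ and integration by parts give
$$g_T'=g_T+c_T\le g_Te^{M_Tc_T},\qquad M_Tc_T=\int_0^TMu\Delta\,dt+\int_0^Tc\,\zeta\,dW .$$
Also,
$$\log\frac{\Gamma_T'}{\Gamma_T}=\epsilon\int_0^T\Delta\,dW+\int_0^T(\epsilon a-\theta)\Delta\,dt-\frac{1+\epsilon^2}2\|\Delta\|_2^2 .$$
The linear time integrals cancel, because $\theta=uM+\epsilon a$. Moreover, $|c_t|\le C\|\Delta\|_2$ and $|\zeta|\le C\epsilon$. For small $\epsilon$, it follows that $\|\epsilon\Delta+c\zeta\|_2^2\le\frac12\|\Delta\|_2^2$. Hence
$$\Gamma_T'g_T'\le\Gamma_Tg_T\;\mathcal E\Big(\int(\epsilon\Delta+c\zeta)\,dW\Big)_T\,e^{-\|\Delta\|_2^2/4}.$$
The stochastic exponential is a positive $\mathbb P^*$-supermartingale. Taking expectations gives $J_\epsilon(P;\theta',v)\le e^{Y_0}$, with strict inequality unless $\Delta=0$ a.e. ∎

**Proof of Theorem 3.3(ii).** Put $\bar\delta=\epsilon+\delta$. We may assume $\bar\delta\le1$. In Steps 1 and 2, fix $v$ and write $u=v-P$. All constants are uniform in $v$.

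*Step 1: reduction to bounded strategies.* Let $\hat\theta_t$ be the point nearest to $\theta_t$ in the interval with endpoints $0$ and $u_t/F$. Hats denote the quantities associated with $\hat\theta$. Then $\hat g\ge F$, and $\hat\Xi=\Xi(\hat\theta,u)$ lies between two positive constants.

With $\Delta=\theta-\hat\theta$, the inequality $1+x\le e^x$ gives
$$\Xi(\theta,u)\le\hat\Xi\exp\big(\langle u/\hat g_T-\hat\theta,\Delta\rangle-\tfrac12\|\Delta\|_2^2\big)\le\hat\Xi\,e^{-\|\Delta\|_2^2/2}.$$
The second inequality holds because $u_t/\hat g_T$ belongs to the interval of projection.

Thus $\hat\theta$ also satisfies (B.1). Using (B.1) for $\theta$ with $\theta'=\hat\theta$ gives $\mathbb E[\|\Delta\|_2^2\wedge1]\le C\bar\delta$. Since $|e^{-\Lambda_t}-e^{-\hat\Lambda_t}|\le\|\Delta\|_2\wedge1$ and $\hat\Lambda$ is bounded, (B.2) implies
$$\mathbb E|P_t-\mathsf P(-\hat\Lambda_t)|\le C\sqrt{\bar\delta}.\tag{B.6}$$

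*Step 2: an approximate first-order condition.* Take a jointly measurable version of
$$M_t=\frac{\mathbb E_t[\hat\Xi/\hat g_T]}{\mathbb E_t[\hat\Xi]}\in(0,1/F],$$
and put $h=uM-\hat\theta$. The function $j(y)=\mathbb E\,\Xi(\hat\theta+yh,u)$ satisfies
$$j'(0)=\mathbb E\int_0^T\mathbb E_t[\hat\Xi]\,h_t^2\,dt\ge C^{-1}\mathbb E\|h\|_2^2,\qquad|j''|\le C\,\mathbb E\|h\|_2^2 .$$
By (B.1), $j(y)-j(0)\le C\bar\delta$. Choosing a small fixed $y>0$ gives
$$\mathbb E\|h\|_2^2\le C\bar\delta.\tag{B.7}$$

*Step 3: comparison with the continuation games.* Write $|\cdot|_1$ for the $L^1(\mu)$ norm. Let $\hat{\mathbf x}_t=(-\hat\Lambda_t,\hat g_t)$, and put
$$k_t=|M_t-\mathsf M(t,\hat{\mathbf x}_t)|_1,\qquad n_t=|h_t|_1+|P_t-\mathsf P(-\hat\Lambda_t)| .$$
By (B.6) and (B.7), $\mathbb E\int_0^Tn_t\,dt\le C\sqrt{\bar\delta}$. All factors involved being bounded,
$$\Big|\frac{d}{dt}\hat{\mathbf x}_t-\mathsf f(t,\hat{\mathbf x}_t)\Big|_1\le C(k_t+n_t).$$

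Let $\mathbf x^t=(\ell^t,g^t)$ be the equilibrium state of the continuation game from $(t,\hat{\mathbf x}_t)$. Both paths stay in a fixed set of the form in Lemma B.3(ii). Gronwall's inequality gives, path by path,
$$\sup_{r\ge t}|\hat{\mathbf x}_r-\mathbf x_r^t|_1\le C\int_t^T(k_r+n_r)\,dr.\tag{B.8}$$

Now $\mathsf M(t,\hat{\mathbf x}_t)=1/g_T^t$ is $\mathcal F_t$-measurable, while $M_t$ is a conditional average of $1/\hat g_T$ with bounded weights. Hence
$$\mathbb Ek_t\le C\,\mathbb E|\hat g_T-g_T^t|_1\le C\int_t^T\mathbb Ek_r\,dr+C\sqrt{\bar\delta}.$$
The backward Gronwall inequality gives $\mathbb Ek_t\le C\sqrt{\bar\delta}$.

The path $\mathbf x^0$ is the state of the limiting equilibrium, so $P_t^\star=\mathsf P(\ell_t^0)$. The claim follows from (B.8) at $t=0$, Lemma B.3(ii) and (B.6). ∎

## Appendix C. Proofs in Section 4

**Proof of Proposition 4.1.** If $P\equiv m$, then $\Lambda_t^v=(t/T)L(|v-m|)$ for $v\neq m$, where $L(r)=s(T^{1/q}r)/\eta$. The pricing condition is
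$$\int(v-m)e^{-(t/T)L(|v-m|)}\mu(dv)=0,\qquad t\in[0,T].$$
It holds if $\mu$ is symmetric about $m$. It also holds if $F=b=0$, since $L$ is then constant.

Conversely, suppose it holds and $F+b>0$. Differentiate repeatedly at $t=0$. The image of the finite signed measure $(v-m)\mu(dv)$ under $v\mapsto L(|v-m|)$ lives on $[0,1]$ and has all moments zero, so it vanishes. Since $L$ is continuous and strictly increasing, the image under $v\mapsto|v-m|$ also vanishes. This says that $\mu$ is symmetric about $m$. ∎

**Proof of Proposition 4.2.** (i) We have
$$\Lambda_t^v=\tfrac12\chi\big(F,\|v-P^\star\|_2^2\big)^2\int_0^t(v-P^\star)^2dr,$$
and $\chi=F^{-1}+O(F^{-3})$ uniformly in $v$. Equation (3.1) first gives $P^\star-m=O(F^{-2})$. It follows that
$$1-e^{-\Lambda_t^v}=\frac{t(v-m)^2}{2F^2}+O(F^{-4}).$$
Substitution into (3.1) proves the claim.

(ii) Put $D_v=\|v-P\|_q$ and $a_v=s(D_v)/(\eta D_v^q)$ for $v=0,1$. The pricing condition gives $\operatorname{logit}P_t=\operatorname{logit}\pi-\Lambda_t^1+\Lambda_t^0$, so
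$$\frac d{dt}\operatorname{logit}P=-a_1(1-P)^q+a_0P^q.\tag{C.1}$$
This is an autonomous scalar equation. Its solution is therefore constant or strictly monotone.

By (2.5), $s(D)/D^q$ is nonincreasing. If $D_1\le D_0$, then $a_1\ge a_0$, and the initial slope in (C.1) is negative. The price then stays below $1/2$, which gives $D_1>D_0$, a contradiction.

Hence $D_1>D_0$ and $\Lambda_T^1>\Lambda_T^0$. So $P_T<\pi$, and $P$ is strictly decreasing. The right side of (C.1) is strictly increasing in $P$, which gives strict concavity. The statements about intensities follow from (2.4). ∎

**Proof of Proposition 4.3.** Let $P$ be continuous and $D=\|v-P\|_\infty>0$. Concentrating trades near a maximum of $|v-P|$ shows that the bound $\Upsilon(x)$ of Appendix A is the supremum of $\Xi$ over $\|\theta\|_1=x$. Formula (A.1) remains valid for $\eta=1$. Thus an optimal strategy has $\|\theta\|_1=s_1(D)$ and vanishes a.e. outside $\{t:|v-P_t|=D\}$.

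Suppose an equilibrium price is not constant. There is then an interval whose endpoint prices are $\min P$ and $\max P$, and in whose interior $\min P<P_t<\max P$. In that interior, $|v-P_t|<\|v-P\|_\infty$ for every $v$, so no type trades. By (2.2), the price is constant on the interval, a contradiction. Hence $P\equiv m$, and (2.2) at time $T$ is (4.1).

Conversely, assume (4.1). Define
$$e^{-\Lambda_t^v}=1-\frac tT\big(1-e^{-s_1(|v-m|)}\big),\qquad\theta_t^v=\operatorname{sgn}(v-m)\,\dot\Lambda_t^v .$$
These strategies are optimal at the price $m$ and satisfy (2.2).

In a binary market, (4.1) reads $s_1(1-\pi)=s_1(\pi)$. This fails when $F+b>0$ and $F<1-\pi$. ∎

**Proof of Proposition 4.4.** We use the notation of (C.1) and omit the superscript $\eta$. Note that $q\to\infty$. The buyer's hazard rate $\lambda^1=a_1(1-P)^q$ is increasing and has integral at most one. So $\lambda_t^1\le1/(T-t)$ for $t<T$.

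Suppose $P_t\le\pi-2\delta$ along a sequence $\eta\downarrow1$, for some fixed $t<T$ and $\delta>0$. At every time $r$ with $P_r\ge\pi-\delta$,
$$-\frac d{dr}\operatorname{logit}P_r\le\lambda_r^1\le\frac1{T-t}\Big(\frac{1-\pi+\delta}{1-\pi+2\delta}\Big)^q\longrightarrow0 .$$
The price then cannot reach $\pi-\delta$ by time $T$, a contradiction. Thus $P_t\to\pi$ for every $t<T$.

Since $P\le\pi$, it follows that $D_0\to\pi$. By (2.3), $s(D)\to s_1(D)$ locally uniformly on $\{D>F\}$. Hence $\Lambda_T^0\to s_1(\pi)>0$.

The initial slope in (C.1) is negative, so
$$a_1(1-\pi)^q\ge a_0\pi^q\ge\Lambda_T^0/T .$$
Using $D_1^q=\Lambda_T^1/a_1$ and $\Lambda_T^1\le1$, we obtain
$$T(1-\pi)^q\le D_1^q\le T(1-\pi)^q/\Lambda_T^0 .$$
Therefore $D_1\to1-\pi$ and $\Lambda_T^1\to s_1(1-\pi)$. The claim follows from $\operatorname{logit}P_T=\operatorname{logit}\pi-\Lambda_T^1+\Lambda_T^0$, since $s_1$ is strictly increasing on $(F,\infty)$. ∎

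## References

Ahuja, S., Ren, W., and Yang, T.-W. (2017). Asymptotic analysis of mean field games with small common noise. arXiv:1707.09090.

Back, K. (1992). Insider trading in continuous time. *Review of Financial Studies* 5.

Back, K., and Baruch, S. (2004). Information in securities markets: Kyle meets Glosten and Milgrom. *Econometrica* 72.

Caldentey, R., and Stacchetti, E. (2010). Insider trading with a random deadline. *Econometrica* 78.

Campi, L., and Çetin, U. (2007). Insider trading in an equilibrium model with default: a passage from reduced-form to structural modelling. *Finance and Stochastics* 11.

Cardaliaguet, P., Delarue, F., Lasry, J.-M., and Lions, P.-L. (2019). *The Master Equation and the Convergence Problem in Mean Field Games.* Princeton University Press.

Carré, S., Collin-Dufresne, P., and Gabriel, F. (2022). Insider trading with penalties. *Journal of Economic Theory* 203.

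Çetin, U. (2018). Financial equilibrium with asymmetric information and random horizon. *Finance and Stochastics* 22.

Çetin, U. (2025). Insider trading with penalties in continuous time. *Journal of Economic Theory.* Earlier version: arXiv:2311.12743.

Da Prato, G., and Zabczyk, J. (2014). *Stochastic Equations in Infinite Dimensions*, 2nd ed. Cambridge University Press.

DeMarzo, P., Fishman, M., and Hagerty, K. (1998). The optimal enforcement of insider trading regulations. *Journal of Political Economy* 106.

Easley, D., and O'Hara, M. (1992). Time and the process of security price adjustment. *Journal of Finance* 47.

Gao, G., Ma, Q., Ng, D., and Wu, Y. (2022). The sound of silence: What do we know when insiders do not trade? *Management Science* 68.

Giglio, S., and Shue, K. (2014). No news is news: Do markets underreact to nothing? *Review of Financial Studies* 27.

Hu, Y., and Peng, S. (1991). Adapted solution of a backward semilinear stochastic evolution equation. *Stochastic Analysis and Applications* 9.

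Kacperczyk, M., and Pagnotta, E. (2024). Legal risk and insider trading. *Journal of Finance* 79.

Kyle, A. S. (1985). Continuous auctions and insider trading. *Econometrica* 53.

Ma, J., Protter, P., and Yong, J. (1994). Solving forward-backward stochastic differential equations explicitly: a four step scheme. *Probability Theory and Related Fields* 98.

Ma, J., Xia, W., and Zhang, J. (2025). Wealth or stealth? The camouflage effect in insider trading. arXiv:2512.06309.

Marin, J., and Olivier, J. (2008). The dog that did not bark: Insider trading and crashes. *Journal of Finance* 63.

Qiao, B., and Xia, W. (2026). Insider and stealth trading with dynamic legal risk. arXiv:2605.27684.

Qiao, B., and Zhang, J. (2025). A new approach for the continuous time Kyle–Back strategic insider equilibrium problem. arXiv:2506.12281.
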